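# A Fibonacci Law for Filter Resetting in Piecewise-Constant Parameters Identification under Finite Excitation

Claude

*Autonomous unpublished manuscript*

*Abstract*—A linear regression equation with a scalar regressor and piecewise-constant parameters is considered. The time of the last jump and the end of excitation are unknown, and the excitation collected after the jump may have any level in $[\alpha;L\alpha]$. A filter is required to contain, at every moment, an unbiased estimate whose noise variance is at most $r$ times that of an integrator reset exactly at the jump. For $r=2$ it is proved that a filter which is linear in the output and has $k\ge2$ states per parameter can do this if and only if $L$ does not exceed the Fibonacci number $F_k$. The bound is attained by $k$ integrators reset in an explicit periodic order. For every $r>1$ the least mean number of active integrators is found exactly. For randomized linear filters the best guaranteed probability of success is found in the limit $L\to\infty$, $k/\ln L\to\kappa$. An estimation law with an exponential error bound is built on the optimal bank.

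## I. INTRODUCTION

Integral filters allow the parameters of a linear regression equation (LRE) to be identified under finite excitation (FE), and dynamic regressor extension and mixing (DREM) [2] makes the regressor scalar. If the parameters jump, the filters mix old and new data and have to be reset. The known methods take the reset times from 1) an external signal [3], [4], 2) a jump detector [5], or 3) a timer [1], [6]. The first group needs side information, and the second misses jumps that are hidden in noise.

In this paper the third group is considered. Glushchenko, Petrov and Lastochkin [1] normalize the regressor, reset one filter with a period $T$, and stop resetting at a time $T^+$. They observe that a smaller $T$ and a later $T^+$ make it more probable that a window is free of jumps, but that a late $T^+$ conflicts with the excitation the last window must collect. This leads to a question: *how much of the post-jump excitation can a given number of filters be guaranteed to hold, in what order should they be reset, and what is the best probability of success?*

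The closest results come from other fields. Dyadic restart schedules are used for sliding-window statistics [7], online learning [8] and change detection [9]. To hold half of the data since an unknown moment, such a schedule keeps up to two memories per octave, about $2.885\ln L$ in total. Asymptotically tight bounds are known for the different task of keeping checkpoints evenly spaced [10]. To the best of our knowledge, the optimum for the present task has not been determined.

It is shown below that for $r=2$ the optimum is the least $k\ge2$ with $F_k\ge L$, about $2.078\ln L$. No choice of weights, forgetting factors or couplings in a linear filter improves it. Randomization does not lower this constant if the probability of success has to tend to one.

The main idea is to bound the total lifetime of the filter memories by the cost of a binary tree with unequal branch costs. Such trees, and the optimality of Fibonacci trees for costs 1 and 2, are classical in coding theory [11], [12]. Kakutani's interval splitting [13], the permutation test for juggling sequences [14] and the selection rule of [15] are also used.

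Section II gives the definitions and Section III states the problem. The optimal schedules are presented in Section IV, the estimation law in Section V, and an example in Section VI. The theorems are proved in the Appendix.

## II. PRELIMINARIES

The Fibonacci numbers are $F_1=F_2=1$, $F_j=F_{j-1}+F_{j-2}$. A number $r>1$ is fixed, and $c=1/(r-1)$. The $L_2$ norm is $\|\cdot\|$, and $\ln_+=\max\{\ln,0\}$. The *logarithmic length* of $M\subset(0;\infty)$ is $|M|=\int_M dD/D$. Also,

$$H(q)=-q\ln q-(1-q)\ln(1-q).$$

**Definition 1.** *The excitation clock of a scalar regressor $\varphi\in L_\infty$ is $s(t)=\int_0^t\varphi^2d\tau$. The regressor is FE over $[J;t]$ with level $D$ if $D=s(t)-s(J)>0$.*

**Definition 2.** *A linear filter of order $k$ with scalar input $Y$ has the state*

$$z(t)=\int_0^tG(t,\tau)Y(\tau)d\tau\in\mathbb R^k,\qquad G(t,\cdot)\in L_2,$$

*where for all $t\le t'$ there is a matrix $\Phi(t',t)$, possibly singular, such that*

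$$G(t',\tau)=\Phi(t',t)G(t,\tau)\quad\text{for almost all }\tau\le t.\tag{1}$$

The kernel may depend on $\varphi$ in any way, and quantities computed from $\varphi$ alone are not counted in the order. All systems $\dot z=A(t)z+B(t)Y$, $z(0)=0$, with linear resets are included.

**Definition 3.** *A schedule is a locally finite set of marks $x\ge0$ on the $s$-axis, each with an expiry $d(x)>x$ and a lifetime $d(x)-x$. Its load at $s$ is the number of marks with $x\le s<d(x)$. The peak load is the supremum of the load. The mean load is the upper limit of its average over $[0;S]$ as $S\to\infty$. A mark $x$ covers the pair $(s,D)$ if*

$$D/r\le s-x\le D,\qquad s\le d(x),\tag{2}$$

*and covers it strictly if, in addition, $s<d(x)$.*

## III. PROBLEM STATEMENT

The LRE

$$Y(t)=\varphi(t)\Theta(t)+w(t)\tag{3}$$

is considered. Here $\varphi$ is a measured scalar regressor, for example the normalized one of [1]. The parameter $\Theta$ is piecewise constant and right-continuous, and $w$ is a disturbance. As in [1], the components of (3) are filtered separately, so $\Theta$ is taken to be scalar.

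A linear combination of the states of a filter has the form $\int_0^thY\,d\tau$. Let $J<t$ and $D=s(t)-s(J)>0$. For $w=0$, this combination equals $\Theta(t)$ for every $\Theta$ without jumps after $J$ if and only if

$$h\varphi=0\ \text{ a.e. on }[0;J],\qquad\int_J^th\varphi\,d\tau=1.\tag{4}$$

Necessity is seen by testing parameters with at most one jump.

The variance of the estimate under unit white noise is $\|h\|^2$. By (4) and the Cauchy–Schwarz inequality, $\|h\|^2\ge1/D$. Equality holds for an integrator reset exactly at $J$.

**Definition 4.** *A filter is ready at $(t,J)$ if some linear combination of the components of $z(t)$ satisfies (4) and $\|h\|^2\le r/D$.*

Let $0<\alpha\le\beta$ and $L=\beta/\alpha$. It is required to find a filter of least order such that, for every regressor,

$$\text{the filter is ready at }(t,J)\ \text{ whenever }\ \alpha\le s(t)-s(J)\le\beta.\tag{5}$$

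All $t$ are included because the excitation may end at any moment. The combination in Definition 4 may depend on $J$, which only strengthens the lower bounds. A selection rule that does not use $J$ is given in Section V.

## IV. MAIN RESULT

### A. Reduction to schedules

A mark $x$ is implemented by the pair

$$\dot\Omega=\varphi^2,\qquad\dot\Upsilon=\varphi Y,\tag{6}$$

which is set to zero when $s$ reaches $x$ and is released when $s$ reaches $d(x)$. Released pairs are reused, so a schedule of peak load $k$ gives a linear filter of order $k$. A schedule is called *complete* if it covers all $(s,D)$ with $\alpha\le D\le\min\{\beta,s\}$.

**Proposition 1.**

*1) If a mark strictly covers $(s(t),s(t)-s(J))$, then the bank (6) is ready at $(t,J)$.*

*2) Let $\varphi=1$ on $[0;S]$. For every linear filter of order $k$ there is a finite schedule in $[0;S]$, with all lifetimes at least $\alpha/r$ and total lifetime at most $kS$, which covers $(t,t-J)$ whenever $t\le S$, $t-J\ge\alpha$ and the filter is ready at $(t,J)$.*

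*Proof.* 1) By (2), $x\ge s(J)$ and $\Omega\ge D/r$. The estimate $\Upsilon/\Omega$ therefore satisfies (4), with $\|h\|^2=1/\Omega\le r/D$.

2) Let $\mathcal H_t\subset L_2[0;t]$ be spanned by the components of $G(t,\cdot)$. For nonzero $h\in\mathcal H_t$, let $b(h)<t$ be the least point of its essential support. Let $B_t$ be the set of all such points. Functions with distinct $b(h)$ are linearly independent, so $B_t$ has at most $k$ elements.

By (1), restriction to $[0;t]$ maps $\mathcal H_{t'}$ into $\mathcal H_t$. Hence $x\in B_{t'}$ and $x<t\le t'$ imply $x\in B_t$. The points of all $B_t$, $t\le S$, are taken as marks, with $d(x)=\sup\{t\le S:x\in B_t\}$. No time belongs to more than $k$ intervals $(x;d(x))$, so the total lifetime is at most $kS$. After the marks of lifetime below $\alpha/r$ are discarded, finitely many remain.

Let $h$ certify readiness, and put $x=b(h)$. Then $x\ge J$ by (4), and

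$$1\le\|h\|^2(t-x)\le r(t-x)/D.$$

So (2) holds, and $x$ has not been discarded. ∎

### B. Deterministic resetting

Let the function $V$ be defined by

$$V(y)=\begin{cases}\max\{y,0\},&y\le2c+1,\\ V(y-c)+V(y-c-1),&y>2c+1,\end{cases}\tag{7}$$

and let $L_r(k)=V(k-1)/c$. Let $\kappa_r>0$ be the unique solution of

$$e^{-c/\kappa_r}+e^{-(c+1)/\kappa_r}=1.\tag{8}$$

**Theorem 1.** *Let $r>1$ and $L\ge1$.*

*1) For real $k\ge0$, a complete schedule of mean load at most $k$ exists if and only if $L\le L_r(k)$. It can be chosen periodic.*

*2) If $k$ is an integer and $L>L_r(k)$, no linear filter of order $k$ satisfies (5). Every such filter fails for the regressor equal to 1 on $[0;S]$ and to 0 afterwards, as soon as*

$$S>\beta\left(1+\frac{kL}{c\,(L-L_r(k))}\right).\tag{9}$$

*3) The least mean load is $\kappa_r\ln L+O(1)$, with a constant depending only on $r$.*

The proof is given in subsection A of the Appendix.

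The order of a bank is its peak load, which may exceed the mean. For $r=2$ the load of the optimal schedule is constant after the start-up, so the bound is exact for the order as well.

**Theorem 2.** *Let $r=2$ and $k\ge2$. A linear filter of order $k$ that satisfies (5) for every regressor exists if and only if*

$$L\le F_k.$$

*It can be taken as a bank of $k$ pairs (6), of which exactly one is reset each time $s$ grows by $\alpha/2$.*

The proof is given in subsection B of the Appendix.

**Remark 1.** The filter and the gradient law of [1] together form a linear filter of order two, and $L_r(2)=r-1$. So no choice of their windows, weights or gains gives (5) for every regressor with $r<L+1$. Order one fails for every $r$, since $L_r(1)=0$.

**Remark 2.** For $r\ne2$, Theorem 1 determines the mean load but gives only a lower bound on the order. The exact order for these $r$ is not determined here.

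### C. Randomized resetting

Now let the filter be drawn at random, independently of $\Theta$ and $w$. Its order must be at most $k$ in every realization. Readiness is assumed to be jointly measurable in the realization and in $(t,J)$. Let $p_r(k,L)$ be the supremum of the probabilities of readiness that can be guaranteed for every regressor and each pair $(t,J)$ in (5).

For $0<q<1$, $\eta\ge0$ and $\xi>-q$, put

$$m_q(\xi)=\ln_+\frac{\min\{r(\xi+q),\,\xi+1\}}{\max\{\xi+q,\,r\xi\}},$$

$$K(q,\eta)=\frac{q+\eta}{H(q)},\qquad P(q,\eta)=\frac1{H(q)}\int_{-q}^{\eta}m_q(\xi)d\xi.$$

Let $\Pi_r(\kappa)$ be the supremum of $\sum_i\pi_iP(q_i,\eta_i)$ over finite families with

$$\pi_i\ge0,\qquad\sum_i\pi_i\le1,\qquad\sum_i\pi_iK(q_i,\eta_i)\le\kappa.\tag{10}$$

**Theorem 3.** *Let $r>1$ be fixed, $L\to\infty$ and $k/\ln L\to\kappa\in(0;\infty)$. Then:*

*1) $p_r(k,L)\to\Pi_r(\kappa)$, and randomly reset banks (6) attain this limit;*

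*2) $\Pi_r(\kappa)=\kappa\ln r$ for $\kappa\le\dfrac{r}{(r^2-1)H(1/(r+1))}$;*

*3) $\Pi_r(\kappa)=1$ if and only if $\kappa\ge\kappa_r$.*

The proof is given in subsection C of the Appendix.

For $r=2$ the limiting probability grows linearly up to about $0.726$, reached at $\kappa\approx1.047$. It first equals one at $\kappa_2=1/\ln\frac{1+\sqrt5}2\approx2.078$.

## V. STABILITY ANALYSIS

The bank of Theorem 2 is combined with the intersection of confidence intervals [15]. At time $t$, the active pairs with $\Omega_i\ge\alpha/2$ are listed in increasing order of $\Omega_i$. For a design parameter $\nu\ge0$, let $I_i$ be the closed interval with center $\Upsilon_i/\Omega_i$ and radius $\nu/\sqrt{\Omega_i}$.

Let $\Theta^*(t)$ be the midpoint of the last nonempty set among $I_1$, $I_1\cap I_2,\dots$, or zero if no pair is listed. The estimation law is

$$\dot{\hat\Theta}=-\gamma(\hat\Theta-\Theta^*),\qquad\gamma>0.\tag{11}$$

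**Theorem 4.** *Let $\Theta$ be constant on $[J;t_f)$, $t_f\le\infty$, and let $D=s(t_0)-s(J)\ge\alpha$ for some $t_0<t_f$. Suppose that for all $t\in[t_0;t_f)$ each listed pair, last reset at $\rho_i$, satisfies*

$$\Big|\int_{\rho_i}^t\varphi w\,d\tau\Big|\le\nu\sqrt{\Omega_i(t)}.\tag{12}$$

*Then, whatever jumps occurred up to $J$, the error $\tilde\Theta=\hat\Theta-\Theta$ satisfies on $[t_0;t_f)$*

$$|\tilde\Theta(t)|\le e^{-\gamma(t-t_0)}|\tilde\Theta(t_0)|+2\nu\sqrt{\frac2{\min\{D,\beta\}}}.\tag{13}$$

The proof is given in subsection D of the Appendix.

**Corollary 1.** *If $w=0$, $\nu=0$, and the last jump is followed by excitation of level at least $\alpha$, then $\tilde\Theta\to0$ exponentially with rate $\gamma$.*

No stopping time $T^+$ has to be chosen, and the rate does not depend on the regressor amplitude.

**Remark 3.** Let $\varphi$ be deterministic and vanish after $t_e$, and let $w$ be white Gaussian noise of intensity $\sigma_w^2$. The bank is frozen after $t_e$. By the Gaussian tail bound for its $k$ pairs, (12) holds for all $t\ge t_e$ with probability at least $1-\varepsilon$ if $\nu=\sigma_w\sqrt{2\ln(2k/\varepsilon)}$.

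## VI. NUMERICAL EXAMPLE

The values in this section are exact, and $s$ is measured in units of $\alpha/2$. For $r=2$, $k=7$ and $L=13$, the marks congruent to $0,1,2,3,4$ modulo 5 have lifetimes $18,3,4,7,3$. Table I shows the bank just after each reset, once the start-up is over.

TABLE I. STORED EXCITATION LEVELS

| $s \bmod 5$ | Values of $\Omega_i$ |
|---|---|
| 0 | 0, 1, 2, 3, 5, 10, 15 |
| 1 | 0, 1, 2, 3, 6, 11, 16 |
| 2 | 0, 1, 2, 4, 7, 12, 17 |
| 3 | 0, 1, 2, 3, 5, 8, 13 |
| 4 | 0, 1, 2, 4, 6, 9, 14 |

In each row, consecutive nonzero levels differ by a factor of at most two, and the largest is at least 13. So every $D\in[2;26]$ is covered.

For comparison, consider the dyadic schedule of depth $m$. In it the odd multiples of $2^j$, $j<m$, have lifetime $3\cdot2^j$, and the multiples of $2^m$ have lifetime $2^m+L$. Two marks of level $j$ are active when the $j$-th binary digit of $s$ is one, and one mark otherwise. Hence $k$ filters serve the range $L=(k-2m)2^m-1$. The case $m=0$ is cyclic resetting.

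TABLE II. LARGEST RANGE $L$ FOR $r=2$

| $k$ | 5 | 7 | 10 | 15 | 20 |
|---|---|---|---|---|---|
| Cyclic | 4 | 6 | 9 | 14 | 19 |
| Dyadic, best depth | 5 | 11 | 31 | 191 | 1023 |
| Optimal (Theorem 2) | 5 | 13 | 55 | 610 | 6765 |

## VII. CONCLUSION

The conflict between resetting late and retaining excitation has been quantified for a scalar regressor and filters that are linear in the output. With $k\ge2$ states per parameter, the noise variance can be kept within a factor of two of the ideal over a range of excitation levels of ratio exactly $F_k$. For every other factor, the optimal mean load and the limiting probability of success have been found.

The exact deterministic order for $r\ne2$ remains open. Nonlinear filters, filters that couple different components of the LRE, and vector regressors are left for further research.

## APPENDIX

In subsections A and B the $s$-axis is scaled so that $\alpha=1+c$ and $\beta=(1+c)L$. Put $a=s-D$ and $g=D/(1+c)$ in (2). Completeness then reads:

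$$\text{every }[a;a+g]\text{ with }a\ge0,\ 1\le g\le L\text{ contains a mark with }d(x)\ge a+(1+c)g.\tag{A1}$$

### A. Proof of Theorem 1

It follows from (7), by induction, that for all real $y$

$$V(y)\ge\max\{y,0\},\qquad V(y)\ge V(y-c)+V(y-c-1).\tag{A2}$$

*Lower bound.* Let a finite schedule satisfy (A1) whenever $a+(1+c)g\le S$, where $S>\beta$. Let $\Lambda(u,v)$ be the total lifetime of the marks in the open interval $(u;v)$. It is claimed that for $0\le u<v\le S-cL$, $\ell=v-u\le L$ and every real $y$,

$$\Lambda(u,v)\ge y\ell-V(y).\tag{A3}$$

Induction on the number of marks in $(u;v)$ is used. If $\ell\le1$, the right-hand side is nonpositive by (A2).

If $\ell>1$, (A1) is applied to $[u+\epsilon;v-\epsilon]$. Since the schedule is finite, one mark $x\in(u;v)$ serves for arbitrarily small $\epsilon$, so $d(x)\ge v+c\ell$. With $\ell_1=x-u$ and $\ell_2=v-x$, its lifetime is at least $c\ell_1+(c+1)\ell_2$. The induction hypothesis is applied to $(u;x)$ with $y-c$, and to $(x;v)$ with $y-c-1$. Summation gives

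$$\Lambda(u,v)\ge y\ell-V(y-c)-V(y-c-1),$$

and (A3) follows from (A2).

Put $v_0=S-cL$. While $v_j>L$, (A1) is applied to $[v_j-L-\epsilon;v_j-\epsilon]$ with $\epsilon\to0$. This gives a mark $v_{j+1}\in[v_j-L;v_j)$ with $d(v_{j+1})\ge v_j+cL$. The process stops after finitely many steps, and the disjoint blocks $[v_{j+1};v_j)$ have total length at least $S-\beta$.

Suppose that $\delta=cL-V(k-1)>0$. By (A3) with $y=k-1$, the marks of a block of length $\ell\le L$ have total lifetime at least

$$(\ell+cL)+(k-1)\ell-V(k-1)=k\ell+\delta\ge(k+\delta/L)\ell.$$

The total lifetime of the schedule is therefore at least $(k+\delta/L)(S-\beta)$. Under (9) this exceeds $kS$, so Proposition 1 gives part 2. Truncating a complete schedule at $S$ and letting $S\to\infty$ gives the necessity in part 1.

*Construction.* For $y>0$, a marked interval $\mathcal T(y)$ of integer length $N(y)$ is defined recursively.

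- If $y\le2c+1$, it is a unit interval without marks.
- Otherwise it is $\mathcal T(y-c)$ followed by $\mathcal T(y-c-1)$, with a new mark at their junction. If the whole interval is $[u;v]$, this mark expires at $v+c(v-u)$.

By induction, the marks of $\mathcal T(y)$ occupy all its interior integers and have total lifetime $yN(y)-V(y)$.

Let $1\le L\le L_r(k)$, so that $k>1$, and put $N=N(k-1)$. The half-line is tiled with copies of $\mathcal T(k-1)$. A *root* mark of lifetime $N+cL$ is placed at each multiple of $N$. The total lifetime per period is $kN+cL-V(k-1)\le kN$, so the mean load is at most $k$.

It remains to check (A1). If $[a;a+g]$ contains a root, its last root $x$ satisfies $x+N>a+g$. Hence $d(x)>a+(1+c)g$.

Otherwise let $(u;v)$ be the smallest open interval of the recursion that contains $[a;a+g]$. It is not a unit interval, because $g\ge1$. By minimality, its junction lies in $[a;a+g]$, and this mark expires at $v+c(v-u)>a+(1+c)g$. So the schedule is complete, with strict covering.

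*Growth.* By (7) and (8), for $y>2c+1$ the function $V(y)e^{-y/\kappa_r}$ is a convex combination of its values at $y-c$ and $y-c-1$. For $y\ge c$ it therefore stays between its positive minimum and its maximum on $[c;2c+1]$. This proves part 3. ∎

### B. Proof of Theorem 2

Here $c=1$, and (7) gives $V(k-1)=F_k$ for $k\ge2$. Necessity follows from Theorem 1.

For sufficiency, the schedule of subsection A is taken with $L=F_k$. It has one mark at each integer, that is, one per $\alpha/2$ of excitation, and its mean load is exactly $k$. It must be shown that its peak load is $k$. For $k\le4$ there are only roots, of lifetime $1+F_k=k$, and this is immediate.

The interval $\mathcal T(j+1)$ has length $F_j$. Let $X_j$ be the multiset of its expiries when it starts at zero. Then $X_3=\{4\}$, $X_4=\{4,6\}$, and

$$X_j=X_{j-1}\uplus(F_{j-1}+X_{j-2})\uplus\{2F_j\}.$$

It is claimed that, for $j\ge3$, each element occurs once and

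$$X_j=\big(\{1,\dots,F_j\}\setminus\{F_i:2\le i\le j\}\big)\cup\{F_j+F_i:2\le i\le j-2\}\cup\{2F_j\}.\tag{B1}$$

This holds for $j=3,4$. For $j\ge5$, the induction hypothesis gives the following contributions.

- $X_{j-1}$ contributes the non-Fibonacci integers up to $F_{j-1}$, the numbers $F_{j-1}+F_i$ with $2\le i\le j-3$, and $2F_{j-1}=F_j+F_{j-3}$.
- $F_{j-1}+X_{j-2}$ contributes all other integers strictly between $F_{j-1}$ and $F_j$, the numbers $F_j+F_i$ with $2\le i\le j-4$, and $F_j+F_{j-2}$.

Together with $2F_j$, these are exactly the elements of (B1).

For $k\ge5$ the period is $F_j$ with $j=k-2$. By (B1), $X_j$ contains each residue modulo $F_j$ once, except $F_{j-1}$. The root at zero expires at $F_j+F_{j+2}=3F_j+F_{j-1}$, which supplies that residue.

Thus, if the schedule is extended periodically to the whole line, exactly one mark starts and exactly one expires at each integer. The load is constant and so equals its mean $k$. Removing the negative marks cannot raise it. Proposition 1 completes the proof. ∎

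### C. Proof of Theorem 3

Let $\mathcal E(a,b)=(a+b)\ln(a+b)-a\ln a-b\ln b$. This function increases in both arguments. If an interval of length $\ell$ is split repeatedly into final gaps $g_i$, the values of $\mathcal E$ at the splits telescope:

$$\sum\mathcal E=\sum_ig_i\ln(\ell/g_i).\tag{C1}$$

For $u<x<v$ and $s>x$, define the possibly empty interval

$$M_x(s)=\big(\max\{s-x,\,r(s-v)\};\ \min\{r(s-x),\,s-u\}\big).$$

Put $q=(v-x)/(v-u)$ and $\mathcal E_x=\mathcal E(x-u,v-x)=(v-u)H(q)$. If $d(x)=v+\eta(v-u)$ with $\eta\ge0$, the substitution $s=v+\xi(v-u)$ gives

$$d(x)-x=\mathcal E_xK(q,\eta),\qquad\int_x^{d(x)}|M_x(s)|\,ds=\mathcal E_xP(q,\eta).\tag{C2}$$

*Step 1: parts 2 and 3.* The function $m_q$ is positive on $(-q;c)$ and zero beyond $c$. It is at most $\ln r$, and at most $\ln(1+q/\xi)$ for $\xi>0$. Hence

$$\int_{-q}^\eta m_q\,d\xi\le q\,[\,\ln r+1+\ln(1+\eta/q)\,].\tag{C3}$$

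The minimum in $m_q$ changes branch at $\xi+q=c(1-q)$, and the maximum at $\xi+q=(1+c)q$. Therefore

$$\frac d{dq}\int_{-q}^cm_q\,d\xi=\ln r+\ln\frac{c(1-q)}{(1+c)q}=H'(q).$$

By (C3) the integral tends to zero as $q\to0$, so it equals $H(q)$. Thus $P\le1$, with equality exactly when $\eta\ge c$.

Rescaling the weights in (10) gives $\Pi_r(\kappa)\le\Pi_r(\lambda\kappa)\le\lambda\Pi_r(\kappa)$ for $\lambda\ge1$. So $\Pi_r$ is continuous on $(0;\infty)$.

Always $P\le K\ln r$. Equality holds for $q=1/(r+1)$ and $\eta=1/(r^2-1)$, because then $m_q=\ln r$ on $(-q;\eta]$. Giving this point the weight $\kappa/K$ proves part 2.

By (8) and Gibbs' inequality, $H(q)\le(q+c)/\kappa_r$, with equality at $q=e^{-(c+1)/\kappa_r}$. This $q$ with $\eta=c$ gives $\Pi_r(\kappa_r)=1$.

Now let $\kappa<\kappa'<\kappa_r$. On the set $\{K\le\kappa'\}$ one has $\eta<c$, hence $P<1$, and $q$ is bounded away from one. Also $\eta\le\kappa'H(q)$ there, so (C3) shows that $P\to0$ uniformly as $q\to0$. By compactness, $P\le1-\epsilon$ on this set for some $\epsilon>0$. In (10), the points outside the set have total weight at most $\kappa/\kappa'$. Hence $\Pi_r(\kappa)\le1-\epsilon(1-\kappa/\kappa')<1$, which proves part 3.

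*Step 2: upper bound in part 1.* Let $\varphi=1$ on $[0;S]$, where $S$ is a multiple of $\beta$. For one realization of the filter, the schedule of Proposition 1 is taken. It has at most $kSr/\alpha$ marks.

Auxiliary marks that never expire are placed at the multiples of $\beta$ in $[0;S]$, replacing any marks there. At any $s$ they cover a subset of $[\alpha;\beta]$ of logarithmic length at most $\ln r$. The other marks are inserted one at a time, in nonincreasing order of expiry.

When $x$ is inserted, its neighbors $u<x<v$ expire no earlier than $x$. Let $x$ cover $(s,D)$. If $D\ge s-u$, then $u$ also covers this pair. If $D\le r(s-v)$, then $v$ does. So the newly covered values of $D$ lie in $M_x(s)$, up to its endpoints.

Replacing $v$ by $\min\{v,d(x)\}$ does not change $M_x(s)$ for $s\le d(x)$ and does not increase $\mathcal E_x$. After this replacement, (C2) applies to every $x$. There are at most $(S/\beta)(1+krL)$ final gaps, so (C1) and Jensen's inequality give

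$$\sum_x\mathcal E_x\le Z:=S\ln(1+krL).$$

Since the total lifetime is at most $kS$, the weights $\pi_x=\mathcal E_x/Z$ satisfy (10) with $k/\ln L$ in place of $\kappa$. By (C2), $\sum_x\int|M_x|\,ds\le Z\,\Pi_r(k/\ln L)$.

The indicator of readiness is now integrated over $s\in[\beta;S]$ and $D\in[\alpha;\beta]$ against $ds\,dD/D$, and the expectation is taken. Letting $S\to\infty$ gives

$$p_r(k,L)\ln L\le\ln r+\ln(1+krL)\,\Pi_r(k/\ln L).$$

Hence $\limsup p_r(k,L)\le\Pi_r(\kappa)$.

*Step 3: a schedule for one band.* A family (10) is fixed with $\bar K=\sum\pi_iK(q_i,\eta_i)<\kappa$. Its value $\bar P=\sum\pi_iP(q_i,\eta_i)$ can be taken arbitrarily close to $\Pi_r(\kappa)$. Let $B$ be large. Constants in $O(\cdot)$ depend only on $r$ and on this family.

With probability $\pi_i$ the pair $(q,\eta)=(q_i,\eta_i)$ is chosen, and with the remaining probability the schedule is empty. The whole line is tiled with intervals of length $e^B$, with a uniformly random shift. Each interval $(u;v)$ is split recursively at $x=v-q(v-u)$, with $d(x)=v+\eta(v-u)$, as long as both parts have length at least one.

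The final gaps have length between $1$ and $O(1)$. By (C1) and (C2), at every $s$ the expected load is at most $\bar KB$. The expected sum of $|M_x(s)|$ over the marks with $x<s<d(x)$ is $\bar PB-O(1)$.

These intervals $M_x(s)$ consist of strictly covered values of $D$, and they are disjoint. Indeed, $D\in M_x(s)$ implies $s-D\in(u;x)$. The left parts $(u;x)$ and $(u';x')$ of two splits are disjoint unless one mark, say $x'$, was created inside $(u;x)$. In that case $v'\le x$, so $M_{x'}(s)$ lies above $r(s-x)$, while $M_x(s)$ lies below it.

All $M_x(s)$ lie below $(1+\eta)e^B$. At most one of them meets $(0;1)$, and it has logarithmic length at most $\ln r$. Let $f(D)$ be the probability that $(s,D)$ is strictly covered, which does not depend on $s$. Then

$$\int_1^{e^B}f(D)\frac{dD}D\ge\bar PB-O(1).\tag{C4}$$

*Step 4: all bands, with at most $k$ filters.* Let $U$ be uniform on $[0;B)$. Consider each band $[e^{U+jB};e^{U+(j+1)B})$, $j\in\mathbb Z$, that meets $[\alpha;\beta]$. For it, an independent copy of the schedule of Step 3 is taken, dilated by $e^{U+jB}$. There are at most $\ln L/B+2$ copies.

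By (C4), each fixed $(s,D)$ with $\alpha\le D\le\min\{\beta,s\}$ is strictly covered by the copy of its own band with probability at least $\bar P-O(1/B)$. Covering marks are at least $s-D\ge0$, so negative marks are dropped.

Whenever a new mark raises the load above $k$, an active mark of the lowest occupied band is erased. Let $D$ belong to band $j$. A mark of this band that covers $(s,D)$ can be erased by time $s$ only if $N_1+N_2>k$. Here, in the schedule without erasures, $N_1$ is the load at $s-D$, and $N_2$ is the number of marks of bands $j,j+1,\dots$ in $[s-D;s]$.

Given $U$, the variable $N_1$ is a sum of at most $\ln L/B+2$ independent terms, each bounded independently of $L$. Its mean is at most $\bar K(\ln L+2B)$. The marks of band $i$ have density at most $e^{-U-iB}$, so the mean of $N_2$ is at most $e^B/(1-e^{-B})$.

Since $\bar K<\kappa$, Chebyshev's and Markov's inequalities give $\Pr\{N_1+N_2>k\}\to0$ uniformly in $(s,D)$. By Proposition 1, $\liminf p_r(k,L)\ge\bar P-O(1/B)$. Letting $B\to\infty$ and then $\bar P\to\Pi_r(\kappa)$ proves part 1. ∎

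### D. Proof of Theorem 4

Let $D'=\min\{D,\beta\}$ and $t\in[t_0;t_f)$. Some active pair $i$ covers $(s(t),D')$, so

$$\alpha/2\le D'/2\le\Omega_i\le s(t)-s(J).$$

This pair is listed, and neither it nor any pair before it in the list contains excitation from before $J$. By (12), $\Theta\in I_1\cap\dots\cap I_i$. This intersection is nonempty, so $\Theta^*\in I_i$ and

$$|\Theta^*-\Theta|\le2\nu/\sqrt{\Omega_i}\le2\nu\sqrt{2/D'}.$$

By (11), $\dot{\tilde\Theta}=-\gamma\tilde\Theta+\gamma(\Theta^*-\Theta)$. Integration from $t_0$ gives (13). ∎

## REFERENCES

[1] A. Glushchenko, V. Petrov, and K. Lastochkin, "Exponential convergence of piecewise-constant parameters identification under finite excitation condition," arXiv:2106.02108, 2021.

[2] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, 2017.

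[3] A. Glushchenko, V. Petrov, and K. Lastochkin, "Regression filtration with resetting to provide exponential convergence of MRAC for plants with jump change of unknown parameters," arXiv:2102.10359, 2021.

[4] R. Ortega, J. G. Romero, and S. Aranovskiy, "A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor," arXiv:2205.00099, 2022.

[5] A. Glushchenko and K. Lastochkin, "Unknown piecewise constant parameters identification with exponential rate of convergence," arXiv:2203.11685, 2022.

[6] A. Saoud, R. S. Johnson, and R. G. Sanfelice, "Robust hybrid finite-time parameter estimation without persistence of excitation," arXiv:2603.02534, 2026.

[7] M. Datar, A. Gionis, P. Indyk, and R. Motwani, "Maintaining stream statistics over sliding windows," *SIAM J. Comput.*, vol. 31, 2002.

[8] E. Hazan and C. Seshadhri, "Efficient learning algorithms for changing environments," in *Proc. ICML*, 2009.

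[9] P. A. J. Moen, "A general methodology for fast online changepoint detection," arXiv preprint, 2025.

[10] A. Bar-On, I. Dinur, O. Dunkelman, R. Hod, N. Keller, E. Ronen, and A. Shamir, "Tight bounds on online checkpointing algorithms," in *Proc. ICALP*, 2018.

[11] B. Varn, "Optimal variable length codes (arbitrary symbol cost and equal code word probability)," *Inform. Control*, vol. 19, 1971.

[12] Y. Horibe, "An entropy view of Fibonacci trees," *Fibonacci Quart.*, vol. 20, 1982.

[13] S. Kakutani, "A problem of equidistribution on the unit interval [0,1]," in *Lecture Notes in Math.*, vol. 541, 1976.

[14] J. Buhler, D. Eisenbud, R. Graham, and C. Wright, "Juggling drops and descents," *Amer. Math. Monthly*, vol. 101, 1994.

[15] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.
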